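# Weisfeiler-Lehman meets Erdős–Rényi

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Lehman (WL) distance of Chen, Lim, Mémoli, Wan and Wang measures by how much two graphs fail the WL test. We determine its value on two independent samples of one sparse random graph model. At every fixed depth this value tends to zero. In contrast, we prove that the absolute WL distance between two samples of $G(n,c/n)$ with degree labels converges to a constant which is positive if and only if $c>1$. The passage from zero to this constant is a cutoff at depth $(\log\log n)/h$, where $h$ is the entropy of the random walk on the limiting tree. We find the entire profile, uniformly in the depth. For randomly labeled regular graphs the profile is Gaussian. The same depth is a sharp threshold for nonexpansive Markov chain neural networks: below it they are all asymptotically constant, and above it they can memorize any fixed number of samples with a constant margin. The main tool is a contraction lemma for the mutual information between two random trees explored by coupled walks.

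## 1 Introduction

The Weisfeiler-Lehman (WL) distance [7] turns color refinement into a quantitative comparison of graphs. Its depth-$k$ version $d^{(k)}_{\mathrm{WL}}$ compares two labeled random walks through $k$ nested optimal transport problems, and the absolute distance is $d_{\mathrm{WL}}=\sup_k d^{(k)}_{\mathrm{WL}}$. It is observed in [7] that non-isomorphic random graphs are typically at positive distance.

Positivity alone does not tell us whether the distance regards two samples of the same model as similar. Two sparse Erdős–Rényi graphs have the same local limit, so $d^{(k)}_{\mathrm{WL}}\to0$ for each fixed $k$. Each further level of the hierarchy only averages and minimizes, which suggests that the same might hold for $d_{\mathrm{WL}}$. We therefore ask: *how far apart are two independent sparse random graphs, and at what depth does their distance appear?*

**New results and related work.** Let $G_n,G_n'$ be independent samples of $G(n,c/n)$ with degree labels. If $c\le1$, we show that $d_{\mathrm{WL}}(G_n,G_n')\to0$. If $c>1$, we show that there is a constant $\Delta>0$ such that
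$$
\sup_{k}\Big|\,d^{(k)}_{\mathrm{WL}}(G_n,G_n')-\Delta\cdot\mathbb P\Big(P^k(o,X_k)\le\frac1{\log n}\Big)\Big|\longrightarrow0
$$
in probability. Here $X_k$ is the lazy walk on the infinite limiting tree, $P$ is its kernel and $o$ is the root. Thus the distance appears when the walk has spread over $\log n$ vertices, which happens at depth $(\log\log n)/h$.

Earlier results on the WL distance concern a fixed depth [7, 8], or convergence in the depth for a fixed pair of chains [5]. For dense graphs, related distances are continuous under graphon convergence [4]. Our theorem shows that supercritical sparse random graphs have no limit for $d_{\mathrm{WL}}$. Adam-Day et al. [1] proved that each fixed mean-aggregation network is asymptotically constant on $G(n,c/n)$. We determine the depth up to which this holds simultaneously for all nonexpansive networks of the type introduced in [7], with no bound on their width.

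The recursion behind the WL distance is Vershik's iterated Kantorovich metric [15], and positivity of $\Delta$ is a non-standardness phenomenon in his sense. Such phenomena are classical for walks in random scenery on groups [9, 15], and the associated metric entropy was studied for commutative and nilpotent groups in [16]. Our induction over scales is in the spirit of [9, 10]. In those works the walk is independent of the scenery. Here the scenery is the graph itself, and we identify an exact limiting distance and profile. Our cutoff also parallels the cutoff for mixing on $G(n,c/n)$ [3], with $\log n$ vertices in place of $n$.

All proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 The WL distance

We fix $q\in(\frac12,1)$, the range in which [7] relates the WL distance to the WL test. Graphs are simple and locally finite. Each vertex carries a mark from a fixed finite subset of $\mathbb R$, and its label is
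$$\ell(v)=(\deg v,\operatorname{mark}v)\in(\mathbb R^2,\|\cdot\|_\infty).$$
With a single possible mark this is the degree label. We write $B_k(v)$ for the isomorphism class of the rooted labeled ball of radius $k$, and $\operatorname{vol}A=\sum_{v\in A}\deg v$.

The lazy walk, with kernel $P$, stays put with probability $q$ and otherwise moves to a uniform neighbor, if there is one. On a finite graph $G$, its stationary distribution $\mu_G$ is taken proportional to $\max(\deg,1)$. We write $\mathcal C(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$, and $\alpha(f)=\int f\,d\alpha$.

**Definition 1** ([7, Section 3 and Appendix A.7]). For vertices $x,y$ of two labeled graphs, let $C_0(x,y)$ be the distance between their labels, and let
$$C_{k+1}(x,y)=\min_{\gamma\in\mathcal C(P(x,\cdot),P(y,\cdot))}\gamma(C_k).$$
For finite graphs, set
$$d^{(k)}_{\mathrm{WL}}(G,G')=\min_{\gamma\in\mathcal C(\mu_G,\mu_{G'})}\gamma(C_k),\qquad d_{\mathrm{WL}}=d_{\mathrm{WL}}^{(\infty)}=\sup_kd^{(k)}_{\mathrm{WL}}.$$

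The cost $C_k$ is a pseudo-distance that depends only on $B_k(x)$ and $B_k(y)$. The distance $d^{(k)}_{\mathrm{WL}}$ is non-decreasing in $k$ [7, Proposition 3.1]. Unrolling the recursion gives
$$C_{k+t}(x,y)=\min\mathbb E\,C_k(X_t,Y_t)\le (P\otimes P)^tC_k(x,y),\tag{1}$$
where the minimum is over Markovian couplings, possibly time-inhomogeneous, of the walks from $x$ and $y$.

### 2.2 Galton–Watson trees

Fix an offspring variable $\xi$ with $\mathbb E\xi>1$ and $\mathbb E\xi^2<\infty$, and a law for the marks. We assume that these are not both deterministic. Let $\mathbf Q$ be the law of the Galton–Watson tree with independent marks.

Joining the roots of two independent such trees by an edge, and calling the first root $o$, gives the *augmented* law $\mathbb P^\circ$. Let $\mathbb P$ be $\mathbb P^\circ$ conditioned on the tree being infinite. We write $\omega=(T,o)$ for a rooted tree up to isomorphism.

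If $(X_t)$ is the lazy walk from $o$, then $\omega_t=(T,X_t)$ is a stationary reversible Markov chain under $\mathbb P^\circ$ [11]. Indeed, moving the root across a uniform edge exchanges two independent $\mathbf Q$-trees. The same therefore holds under $\mathbb P$. The next statement is essentially known [2, 11]; we include a proof covering leaves and marks.

**Proposition 2.1.** *For bounded $f$, we have $(P\otimes P)^tf\to\mathbb P\otimes\mathbb P(f)$ in $L^2(\mathbb P\otimes\mathbb P)$. Moreover, there is a constant $h\in(0,\infty)$ such that $-\frac1t\log P^t(o,X_t)\to h$ almost surely.*

We call $h$ the *entropy* of the walk. Put
$$p_t(x)=\frac{P^t(o,x)}{\deg x},\qquad J_t=-\log p_t(X_t),\qquad F_t(u)=\mathbb P(J_t\ge u).$$

**Lemma 2.2.** *As $t\to\infty$, we have $F_{t+s}(u+w)=F_t(u)+o(1)$, uniformly in $u\in\mathbb R$, $|w|\le t^{1/4}$ and $0\le s\le t^{1/3}$.*

Throughout, $K$ denotes a constant that depends only on $q$ and the offspring and mark laws. It may change from line to line.

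## 3 The WL distance between random trees

In this section we replace the label metric by $\min(\|z-z'\|_\infty/M,1)$, for an arbitrary fixed $M>0$. Hence $0\le C_k\le1$.

A *joining* is a random pair $(\omega,\omega')$ both of whose marginals are $\mathbb P$. We denote its mutual information by $I(\omega;\omega')$. By (1) and stationarity, the limit
$$\delta=\lim_{k\to\infty}\mathbb P\otimes\mathbb P(C_k)\tag{2}$$
exists, as the sequence is non-increasing. Two trees turn out to be at distance about $\delta$ even when they share a great deal of information.

**Theorem 3.1.** *We have $\delta>0$, and*
$$\sup\big\{\mathbb E|C_k(\omega,\omega')-\delta|:\ (\omega,\omega')\text{ a joining},\ I(\omega;\omega')\le\exp(k^{1/3})\big\}\longrightarrow0 .$$

The proof also uses more general labels. A labeling has *range $r$* if the label of $v$ is a function of $B_r(v)$, with values in a metric space of diameter at most one. Given such a labeling, its costs $C_k$, and a number $b\in[0,1]$, define
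$$\Phi(k,I)=\sup\big\{\mathbb E|C_k(\omega,\omega')-b|:\ (\omega,\omega')\text{ a joining},\ I(\omega;\omega')\le I\big\}.$$
The following lemma is the core of the paper. Once a walk has spread over many more than $I$ vertices, shared information $I$ can be replaced by an amount linear in the elapsed time.

**Lemma 3.2 (Information contraction).** *There is a constant $K_1$, independent of the labeling and of $b$, with the following property. Let $(\omega,\omega')$ be a joining, let $t\ge1$ and $m\ge\max(1,2r)$ be integers, and let*
$$u\ge K_1m+\log(1+I(\omega;\omega')).$$
*Given both trees, couple their lazy walks in any way. Then, for all $k\ge0$,*
$$\mathbb E\big[\,|C_k(\omega_t,\omega'_t)-b|\,;\,J_t\ge u\,\big]\le\Phi(k,K_1t)+K_1/m .$$

Together, these two results determine how close two trees can be made with a given amount of information.

**Proposition 3.3.** *As $k\to\infty$, the following hold uniformly in $u\ge0$.*

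1. *Every joining with $I(\omega;\omega')\le e^u$ satisfies $\mathbb EC_k\ge\delta F_k(u)-o(1)$.*
2. *There is a function $S$ of $B_k(o)$ taking at most $N$ values, where $\log N\le K(1+ke^{u-k^{1/5}})$, with the following property. If $\omega'$ is a conditionally independent copy of $\omega$ given $S$, then $\mathbb EC_k\le\delta F_k(u)+o(1)$.*

## 4 The WL distance between random graphs

We return to the untruncated label metric, and define $\delta$ by (2) for this metric. It is finite, and it is positive by Theorem 3.1.

**Definition 2.** Let $\mathbb P^*=\theta\,\mathbb P+(1-\theta)\mathbb P_{\mathrm{fin}}$, where $\theta\in[0,1]$ and $\mathbb P_{\mathrm{fin}}$ is a law on finite rooted labeled trees. Random labeled graphs $G_n$ on $n$ vertices are *tree-like with limit $\mathbb P^*$* if:

1. $\sup_n\mathbb E\,\mu_{G_n}(\deg^2)<\infty$;
2. there is $a>0$ such that, for each $A>0$ and all large $n$, every $[0,1]$-valued function $f$ of the ball of radius $\lfloor A\log\log n\rfloor$ satisfies $\mathbb E|\mu_{G_n}(f)-\mathbb P^*(f)|\le n^{-a}$.

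**Example 1.** The graph $G(n,c/n)$ with degree labels is tree-like. For $c\le1$ we have $\theta=0$. For $c>1$, the variable $\xi$ is Poisson$(c)$ and
$$\theta=\frac{c(1-\rho^2)}{c+e^{-c}},\qquad\text{where }\rho\in(0,1)\text{ solves }\rho=e^{c(\rho-1)}.$$

**Example 2.** For $d\ge3$, the random $d$-regular graph with independent uniform marks in $\{0,1\}$ is tree-like, with $\xi=d-1$ and $\theta=1$. So is any deterministic sequence of $d$-regular graphs of girth $\gg\log\log n$ with such marks.

Both examples are verified in Appendix A.4. Define
$$\Pi_n(k)=\mathbb P\Big(P^k(o,X_k)\le\frac1{\log n}\Big),\qquad\Pi_n(\infty)=1.$$
We can now state the main result.

**Theorem 4.1.** *Let $G_n$ be tree-like and let $G_n'$ be an independent copy. If $\theta=0$, then $d_{\mathrm{WL}}(G_n,G_n')\to0$ in probability. If $\theta>0$, then*
$$\sup_{0\le k\le\infty}\big|d^{(k)}_{\mathrm{WL}}(G_n,G_n')-\theta\delta\,\Pi_n(k)\big|\longrightarrow0\quad\text{in probability}.$$

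**Corollary 4.2 (Cutoff).** *Let $\theta>0$ and $\varepsilon>0$. In probability,*
$$d^{(k_n)}_{\mathrm{WL}}(G_n,G_n')\longrightarrow\begin{cases}0&\text{if }k_n\le(1-\varepsilon)h^{-1}\log\log n,\\ \theta\delta&\text{if }(1+\varepsilon)h^{-1}\log\log n\le k_n\le\infty.\end{cases}$$
*In particular, the absolute WL distance between independent samples of $G(n,c/n)$ has a positive limit exactly when $c>1$.*

For regular graphs the profile is explicit.

**Corollary 4.3.** *In Example 2, put*
$$v=(1-q)\frac{d-2}{d},\qquad \sigma=\sqrt{1-q-v^2}\,\log(d-1).$$
*Then $h=v\log(d-1)$. For $\lambda\in\mathbb R$ and $k_n=\lfloor h^{-1}\log\log n+\lambda\sqrt{\log\log n}\rfloor$,*
$$d^{(k_n)}_{\mathrm{WL}}(G_n,G_n')\longrightarrow\delta\,\mathcal N(\lambda h^{3/2}/\sigma)$$
*in probability, where $\mathcal N$ is the standard normal distribution function.*

Finally, no enlargement of the space of graphs can supply a limit object for these models.

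**Corollary 4.4.** *Let $\theta>0$. Let $\mathcal K$ be a compact subset of any pseudometric space that contains the finite labeled graphs, equipped with $d_{\mathrm{WL}}$, isometrically. Then $\Pr(G_n\in\mathcal K)\to0$.*

## 5 A depth threshold for neural networks

A $k$-layer Markov chain neural network (MCNN) [7, Section 4] starts from $\ell_0=\ell$, computes
$$\ell_i(x)=\sum_yP(x,y)\,\varphi_i(\ell_{i-1}(y)),\qquad i=1,\dots,k,$$
and outputs the real number $\psi\big(\mu_G(\varphi_{k+1}\circ\ell_k)\big)$. We call it *nonexpansive* if $\psi$ and all $\varphi_i$ are $1$-Lipschitz for the supremum norms. The widths are arbitrary.

The necessity in the next proposition is the Lipschitz estimate of [7, 8]. Sufficiency is a routine application of Kantorovich duality.

**Proposition 5.1.** *Given finite labeled graphs $H_1,\dots,H_N$ and reals $y_1,\dots,y_N$, some nonexpansive $k$-layer MCNN maps each $H_i$ to $y_i$ if and only if $|y_i-y_j|\le d^{(k)}_{\mathrm{WL}}(H_i,H_j)$ for all $i,j$.*

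Combined with Corollary 4.2, this immediately gives a sharp threshold.

**Corollary 5.2.** *Let $G_n^1,\dots,G_n^N$ be independent copies of a tree-like model with $\theta>0$. Fix $N\ge2$, $\varepsilon>0$ and $0<y<\theta\delta/2$.*

1. *If $k_n\le(1-\varepsilon)h^{-1}\log\log n$, then $\sup_f|f(G_n^1)-f(G_n^2)|\to0$ in probability, where $f$ ranges over all nonexpansive $k_n$-layer MCNNs.*
2. *If $k_n\ge(1+\varepsilon)h^{-1}\log\log n$, then, with probability tending to one, such networks realize every output vector in $\{-y,y\}^N$.*

## 6 Conclusion and future directions

On supercritical sparse random graphs, the WL distance identifies independent samples of a model up to depth $(\log\log n)/h$. Beyond that depth it places them at a deterministic positive distance from one another.

Some questions remain open. We characterize $\delta$ by (2) but have no closed form for it. A central limit theorem for $\log P^k(o,X_k)$ on the Poisson tree would, through Theorem 4.1, make the Erdős–Rényi profile Gaussian; we have not proved one. It would also be interesting to find the threshold for geometric random graphs, on which the walk spreads only polynomially fast.

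## A Extra details

### A.1 Useful facts about information

Write $H$ for entropy and $D$ for relative entropy. We use the data processing inequality and the following standard facts [14].

- **(I1)** For any probability measures $\sigma,\sigma'$, we have $I(U;U')\le D(\operatorname{law}(U,U')\,\|\,\sigma\otimes\sigma')$.
- **(I2)** If $V,V'$ are discrete, then $I(U,V;U',V')\le I(U;U')+H(V)+H(V')$. A positive integer variable with mean $x$ has entropy at most $1+\log x$.
- **(I3)** (Donsker–Varadhan.) We have $\nu(g)-\log\sigma(e^g)\le D(\nu\|\sigma)$ for $\nu$-integrable $g$, and the supremum over bounded $g$ equals $D(\nu\|\sigma)$. In particular, every event $E$ satisfies
$$\nu(E)\le\frac{D(\nu\|\sigma)+\log2}{\log(1/\sigma(E))}.$$

### A.2 Two facts about the costs

**Lemma A.1.** *Suppose that the label space has diameter at most one. Let $\iota:A\to A'$ be a bijection between sets of vertices of two graphs that preserves labels, degrees and adjacency. For $x\in A$, the cost $C_k(x,\iota x)$ is at most the probability that the walk from $x$ leaves $A$ by time $k$.*

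*Proof.* From $(z,\iota z)$, move to $(z',\iota z')$ with probability $P(z,z')$ for each $z'\in A$. Couple all other moves arbitrarily. We call this the *mirror coupling*. The labels agree until the first walk leaves $A$, so (1) gives the claim. ∎

The second fact is a form of the comparison with the WL test in [7].

**Lemma A.2.** *For the labels $\ell$ on infinite trees, $C_r(\omega,\omega')=0$ implies $B_r(\omega)=B_r(\omega')$.*

*Proof.* Every coupling of $P(x,\cdot)$ and $P(y,\cdot)$ gives mass at least $2q-1$ to $(x,y)$. Hence $C_{j+1}\ge(2q-1)C_j$.

Suppose $C_{j+1}(x,y)=0$. Then $C_j(x,y)=\dots=C_0(x,y)=0$, so the labels, and in particular the degrees, agree. The two transition measures induce the same law on classes of vertices at $C_j$-distance zero. Removing the lazy atoms shows that the neighbors of $x$ and of $y$ give the same multiset of classes.

We now match the trees level by level, keeping $C_{r-i}=0$ for matched vertices at depth $i$. If $i<r$, the parents of a matched pair, when they exist, lie in the same $C_{r-i-1}$-class. Removing them from the two multisets leaves a matching of the children. ∎

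### A.3 Estimates for the walk

The proof below combines the counting argument for anchored expansion from [6] with Cheeger's inequality. Stronger return estimates than item 1 are known [13].

**Lemma A.3.** *For all $t\ge0$, $s\ge1$ and $w\ge0$:*

1. $\mathbb P(X_s=o)\le Ks^{-3}$;
2. $\mathbb P(J_{t+s}-J_t\le-w)\le e^{-w/2}$;
3. $\mathbb P(J_{t+s}-J_t\le s^{9/10})\le K/s$.

*Proof.* Let $L=\lceil s^{1/30}\rceil$, and let $\eta\in(0,1)$ be a small constant. Let $\Gamma$ be the set of vertices that lie in no finite connected set $A$ with $|A|\ge L$ and edge boundary $|\partial A|\le\eta|A|$.

We first bound $\mathbb P^\circ(o\notin\Gamma)$. Consider a connected set $A\ni o$ with $|A|=N$ and $|\partial A|=j\le\eta N$. Explore it breadth first, recording whether each vertex met belongs to $A$, and revealing its children only if it does. The record is a binary word of length $N+j$ with $j$ zeros.

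For a fixed word, the revealed offspring variables are independent copies of $\xi$, with one extra child at the root. The word can describe such a set only if $N$ of these variables sum to at most $(1+\eta)N$. Since $\mathbb E\xi>1$, this has probability at most $e^{-c_0N}$, with the same $c_0>0$ for all small $\eta$. Choose $\eta$ so small that $\sum_{j\le\eta N}\binom{N+j}{j}\le e^{c_0N/2}$ for all $N$. Summing over $N\ge L$ and conditioning on survival gives
$$\mathbb P(o\notin\Gamma)\le Ke^{-L/K}\le Ks^{-4}.$$
By stationarity, the event $E=\{X_t,\dots,X_{t+s}\in\Gamma\}$ fails with probability at most $Ks^{-3}$.

A finite connected set $A\subseteq\Gamma$ in an infinite tree satisfies $|\partial A|\ge\eta|A|/L$. Also $\operatorname{vol}A\le2|A|+|\partial A|$. Summing over components, every finite $A\subseteq\Gamma$ satisfies $|\partial A|\ge\phi\operatorname{vol}A$, where $\phi=\eta/(3L)$. Cheeger's inequality [12, Chapter 6] then states that
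$$\sum_{\text{edges }xy}(f(x)-f(y))^2\ge\frac{\phi^2}2\sum_xf(x)^2\deg x$$
for every $f$ finitely supported in $\Gamma$.

The operator $P_\Gamma=1_\Gamma P1_\Gamma$ on $\ell^2(\deg)$ is positive semidefinite, as $q>\frac12$. Thus $\|P_\Gamma\|\le1-(1-q)\phi^2/2$, and
$$\|P_\Gamma^s\|\le\exp(-s^{14/15}/K)\le K\exp(-s^{9/10}).$$
Taking $t=0$, the probability of $E\cap\{X_s=o\}$ given $T$ is at most $\|P^s_\Gamma\|$. This proves item 1.

Each $\sqrt{p_t}$ is a unit vector in $\ell^2(\deg)$, and
$$\mathbb E\big[e^{-(J_{t+s}-J_t)/2}\,1_E\mid T\big]=\big\langle\sqrt{p_t},P_\Gamma^s\sqrt{p_{t+s}}\big\rangle\le\|P_\Gamma^s\|.$$
Markov's inequality gives item 3. The same identity, with $P$ in place of $P_\Gamma$ and without $1_E$, gives item 2. ∎

### A.4 Verification of the examples

Let $R=\lfloor A\log\log n\rfloor$.

*Example 1.* Condition 1 follows from $\mu_G(\deg^2)\le\frac1n\sum_v(\deg v)^3$.

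For condition 2, explore the balls of radius $R+1$ about two distinct vertices. While at most $n^{1/3}$ vertices have been found, each step can be coupled to produce a Poisson$(c)$ number of new children and no other edge, with error $O(n^{-2/3})$. The Poisson tree balls have expected size $(\log n)^{O(1)}$. So the two labeled $R$-balls agree with independent Poisson tree balls, except with probability $n^{-1/3+o(1)}$.

Consequently, the uniform vertex average of any $[0,1]$-valued function of the $R$-ball is within $n^{-1/6+o(1)}$ of its tree expectation in $L^2$. Apply this to $fw/\log n$ and $w/\log n$, where $w=\min(\max(\deg,1),\log n)$, and take the ratio. A degree above $\log n$ occurs with superpolynomially small probability, so condition 2 holds with $a=1/7$.

The weight $\max(\deg,1)$ turns the Poisson tree into $\mathbb P^\circ$ with probability $c/(c+e^{-c})$, and into an isolated vertex otherwise. Under $\mathbb P^\circ$ the tree is finite with probability $\rho^2$ if $c>1$, and almost surely if $c\le1$. This gives $\theta$.

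*Example 2.* In the random regular graph, the expected number of cycles of length at most $2R+1$ is $(\log n)^{O(1)}$, by the usual configuration model count. Hence the expected fraction of vertices whose $R$-ball is not a tree is $n^{-1+o(1)}$. Under the girth assumption this fraction is eventually zero.

Given the graph, disjoint balls carry independent marks. So $\mu_G(f)$ has conditional variance at most $d^{2R+1}/n$, and condition 2 follows. Condition 1 is trivial.

## B Proofs

### B.1 Proofs from Section 2

#### Proof of Proposition 2.1

The operator $P$ on $L^2(\mathbb P)$ is self-adjoint, with spectrum in $[2q-1,1]$. Hence $P^tf$ converges to the projection $\bar f$ of $f$ onto the invariant functions. By the ergodic theorem, the time averages of $f(\omega_t)$ converge almost surely to $\bar f(\omega_0)$.

Let $f$ be a bounded function of $B_r(o)$, and let $T^1,T^2$ be the two halves of the augmented tree. An infinite supercritical Galton–Watson tree is almost surely transient [12, Chapter 5]. So if $T^i$ is infinite, it has a vertex from which the walk has positive probability of never coming within distance $r+1$ of the root of $T^i$. The time averages along such paths involve only $T^i$. Therefore $\bar f(\omega_0)$ equals a function $\psi(T^i)$ whenever $T^i$ is infinite.

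Conditionally on both being infinite, the halves are independent and $\psi(T^1)=\psi(T^2)$. Thus $\psi$, and hence $\bar f$, is constant. By density, $P^tf\to\mathbb P(f)$ for every $f\in L^2(\mathbb P)$. The claim for $P\otimes P$ follows for product functions, and then in general by density.

Next,
$$P^{t+s}(o,X_{t+s})\ge P^t(o,X_t)\,P^s(X_t,X_{t+s}),$$
and $-\log P(o,X_1)$ is integrable. By Kingman's subadditive ergodic theorem, $-\frac1t\log P^t(o,X_t)$ converges almost surely and in $L^1$. The limit is a constant $h$, by the ergodicity just proved. In particular $\mathbb EJ_t/t\to h$.

By items 2 and 3 of Lemma A.3,
$$\mathbb E(J_{t+s}-J_t)\ge s^{9/10}(1-K/s)-2 .$$
For a large fixed $s$ this is at least $1$ for every $t$. Hence $h\ge1/s>0$. ∎

#### Proof of Lemma 2.2

The number of non-lazy steps by time $t$ is binomial. So for every tree and every $s\le t^{1/3}$, the laws $\alpha=P^t(o,\cdot)$ and $\beta=P^{t+s}(o,\cdot)$ are at total variation distance at most $\tau=Kt^{-1/6}$. It follows that $\beta\{x:\alpha(x)>e\beta(x)\}\le\tau/(e-1)$, and likewise with $\alpha$ and $\beta$ exchanged. Therefore
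$$F_{t+s}(u+1)\le F_t(u)+2\tau,\qquad F_t(u+1)\le F_{t+s}(u)+2\tau.\tag{3}$$

Take $s_0=\lfloor t^{1/3}\rfloor$. Item 3 of Lemma A.3 and (3) give
$$F_t(u)\le F_{t+s_0}(u+s_0^{9/10})+o(1)\le F_t(u+s_0^{9/10}-1)+o(1).$$
Thus the non-increasing function $F_t$ varies by $o(1)$ on every interval of length $s_0^{9/10}-1$. This length is much larger than $t^{1/4}$, so (3) completes the proof. ∎

### B.2 Proofs from Section 3

#### Proof of Lemma 3.2

We name vertices by words, as in the Ulam–Harris construction. To do so, choose ordered representatives $T,T'$ of $\omega,\omega'$ from their conditional laws, using independent randomness. This leaves $I=I(\omega;\omega')$ unchanged.

Let $T^v$ be the subtree of descendants of $v$, let $|v|$ be the depth of $v$, and let $Z_j$ be the size of generation $j$. Write $X,Y$ for the positions of the two walks at time $t$. Fix $K_0$ such that $\mathbb E\operatorname{vol}B_j(o)\le e^{K_0j}$ for all $j\ge1$. Put $\kappa=(2K_0+1)m$. Taking $K_1\ge2K_0+1$, we have
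$$e^{\kappa-u}(1+I)\le1.\tag{4}$$

**Step 1: selecting a subtree.** Let
$$E=\{J_t\ge u,\ \ |X|>m,\ \ \operatorname{vol}B_{2m}(X)\le e^\kappa\}.$$
By the definition of $J_t$, stationarity and Markov's inequality,
$$\Pr(\{J_t\ge u\}\setminus E)\le e^{-u}\,\mathbb E\operatorname{vol}B_m(o)+e^{-\kappa}\,\mathbb E\operatorname{vol}B_{2m}(o)\le2e^{-m}.\tag{5}$$

On $E$, let $V$ be the ancestor of $X$ that lies $m$ generations above it. All positions $x$ that produce a given value $V=v$ are within distance $2m$ of each other, so their total volume is at most $e^\kappa$. Each has conditional probability at most $e^{-u}\deg x$. Hence
$$\Pr(E,\ V=v\mid T,T')\le e^{\kappa-u}\quad\text{for every }v.\tag{6}$$

**Step 2: this subtree carries little information about $T'$.** Let $U=T^V$ on $E$. Off $E$, let $U$ be an independent sample of $\mathbf Q$. We claim that $I(U;T')\le Kt$.

By (I1) and (I3), it suffices to bound
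$$\mathbb Eg(U,T')-\log\big(\mathbf Q\otimes\operatorname{law}T'\big)(e^g)$$
for bounded $g$. Subtracting $\log\mathbf Q(e^{g(\cdot,T')})$ from $g$ does not decrease this expression, by Jensen's inequality. So we may assume that $\mathbf Q(e^{g(\cdot,T')})=1$ for every value of $T'$, and we must bound $\mathbb Eg(U,T')$.

The contribution of $E^c$ is non-positive, again by Jensen's inequality. Put
$$\Sigma_j=\sum_{v\in T,\ |v|=j}\big(g(T^v,T')-K_0t\big)_+ .$$
Since $1\le|V|\le t$ on $E$, inequality (6) gives
$$\mathbb Eg(U,T')\le K_0t+e^{\kappa-u}\sum_{j=1}^t\mathbb E\Sigma_j .\tag{7}$$

Consider the reference law $\sigma=\mathbb P^\circ\otimes\operatorname{law}T'$. Under $\sigma$, given $T'$ and the set of vertices of generation $j$, the subtrees rooted at these vertices are independent with law $\mathbf Q$. Since $e^{x_+}\le1+e^x$, the conditional mean of $e^{\Sigma_j}$ is at most $(1+e^{-K_0t})^{Z_j}$. Hence
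$$\sigma\big(\exp(\Sigma_j-e^{-K_0t}Z_j)\big)\le1 .$$
The relative entropy of the true law of $(T,T')$ with respect to $\sigma$ is $I-\log\mathbb P^\circ(|T|=\infty)$. By (I3), for $j\le t$,
$$\mathbb E\Sigma_j\le I+K+e^{-K_0t}\,\mathbb EZ_j\le K(1+I).$$
Together with (4) and (7), this proves the claim.

**Step 3: resampling the rest of the tree.** On $E$, let $S$ consist of $T^V$ and the position of $X$ inside it. Off $E$, let $S$ be a dummy symbol. Draw $(\tilde T,\tilde X)$ from the conditional law of $(T,X)$ given $S$, using independent randomness. Let $\tilde\omega$ be $\tilde T$ rooted at $\tilde X$. By stationarity, $(\tilde\omega,\omega'_t)$ is a joining.

Each step of a walk is described by a positive integer of mean at most $2+\mathbb E\deg o$. So (I2) gives $H(X),H(Y)\le Kt$. The variable $S$ is a function of $(U,X,1_E)$, and $\omega_t'$ is a function of $(T',Y)$. Therefore
$$I(\tilde\omega;\omega_t')\le I(U;T')+H(X)+H(Y)+\log2\le K_1t$$
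for $K_1$ large enough. Consequently
$$\mathbb E|C_k(\tilde\omega,\omega_t')-b|\le\Phi(k,K_1t).\tag{8}$$

**Step 4: the cost of resampling.** On $E$, the trees $T$ and $\tilde T$ contain the same subtree $T^V$, with $X$ and $\tilde X$ in the same position. Let $V'$ be the ancestor of $X$ that lies $m-r$ generations above it. Degrees and range-$r$ labels agree on the strict descendants of $V'$. By Lemma A.1, $C_k(\omega_t,\tilde\omega)$ is at most the probability that a walk from $X$ ever hits $V'$.

Continue the first walk beyond time $t$. It visited $V'$ at some time $i\le t-(m-r)$, and any visit after time $t$ occurs at a time $j\ge t+(m-r)$. Such a pair has $X_i=X_j$ and $j-i\ge m$. For each $s$, fewer than $s$ pairs $i<t<j$ have $j-i=s$. By stationarity and item 1 of Lemma A.3,
$$\mathbb E[C_k(\omega_t,\tilde\omega);E]\le\sum_{s\ge m}s\cdot Ks^{-3}\le K/m .\tag{9}$$
This bound does not depend on $k$. The lemma follows from (5), (8), (9) and the triangle inequality for $C_k$. ∎

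#### Proof of Theorem 3.1

**Step 1: iterating the contraction.** Consider any labeling of range $r$ and any $b\in[0,1]$. Let $t\ge\max(t_0,(2r)^{3/2})$, where $t_0$ is a large constant.

Take a joining with information at most $e^{\sqrt t}$, and couple the walks optimally in (1). Jensen's inequality gives
$$\mathbb E|C_{k+t}(\omega,\omega')-b|\le\mathbb E|C_k(\omega_t,\omega'_t)-b|.$$
Apply Lemma 3.2 with $m=\lceil t^{2/3}\rceil$ and $u=t^{9/10}$. Since $J_0\ge0$, item 3 of Lemma A.3 gives $\mathbb P(J_t<u)\le K/t$. Hence
$$\Phi(k+t,e^{\sqrt t})\le\Phi(k,K_1t)+Kt^{-2/3}.$$

We may assume that $2K_1t\le e^{\sqrt t}$ for all $t\ge t_0$. The inequality can then be chained over the times $2^jt,\dots,2t,t$, and the errors form a geometric series. For all $j,k\ge0$ we obtain
$$\Phi\big(k+(2^{j+1}-1)t,\ \exp\sqrt{2^jt}\,\big)\le\Phi(k,K_1t)+Kt^{-2/3}.\tag{10}$$

**Step 2: concentration.** Use the labels $\ell$, so that $r=0$, and take $b=\delta$. Put $a_k=\mathbb P\otimes\mathbb P(C_k)$. By (1), the function $(P\otimes P)^tC_k-C_{k+t}$ is non-negative, and its mean is $a_k-a_{k+t}\le a_k-\delta$. Proposition 2.1 gives
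$$\limsup_{t\to\infty}\|C_{k+t}-a_k\|_1\le a_k-\delta .$$
Thus $C_k\to\delta$ in $L^1(\mathbb P\otimes\mathbb P)$. Applying (I3) to the events $\{|C_k-\delta|>\varepsilon\}$ shows that $\Phi(k,I)\to0$ for each fixed $I$.

Fix $t\ge t_0$. For large $s$, choose $j$ with $s/8<2^jt\le s/4$, and put $k=s-(2^{j+1}-1)t\ge s/2$. Then (10) yields
$$\limsup_{s\to\infty}\Phi(s,\exp(s^{1/3}))\le Kt^{-2/3}.$$
Letting $t\to\infty$ proves the displayed assertion of the theorem.

**Step 3: balls have small probabilities.** Choose a type, meaning a pair consisting of an offspring number and a mark, whose probability lies in $(0,1)$. For $j\ge1$, the ball $B_{j-1}(o)$ determines $Z_j$, and $B_j(o)$ determines the number of vertices of this type in generation $j$. Under $\mathbb P^\circ$, given $B_{j-1}(o)$, this number is binomial, and its largest atom is at most $\min(1,K/\sqrt{Z_j})$.

So a ball of radius $r$ with generation sizes $z_1,\dots,z_r$ has $\mathbb P$-probability at most $K\prod_{j=1}^r\min(1,K/\sqrt{z_j})$. On survival, $Z_j$ grows exponentially almost surely, by the Kesten–Stigum theorem. Hence there is $c_1>0$ such that, with probability tending to one, $B_r(o)$ is a ball whose probability is at most $e^{-c_1r^2}$.

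Under $\mathbb P\otimes\mathbb P$, the event that the two balls are equal and are of this kind has probability at most $e^{-c_1r^2}$. By (I3), every joining satisfies
$$\Pr\big(B_r(\omega)=B_r(\omega')\big)\le\frac{I(\omega;\omega')+\log2}{c_1r^2}+o(1)\qquad(r\to\infty).\tag{11}$$

**Step 4: positivity.** Label each vertex by its $r$-ball, with the discrete metric, and call the resulting costs $\hat C_k$. Apply (10) to this labeling with $b=1$, $k=0$ and $t=\lceil(2r)^{3/2}\rceil$. Since $t=o(r^2)$, inequality (11) shows that the right-hand side of (10) tends to zero as $r\to\infty$. We can therefore fix $r$ such that
$$\mathbb P\otimes\mathbb P(\hat C_k)\ge\tfrac34\quad\text{for infinitely many }k.$$

Choose a finite set of $r$-balls of total probability at least $7/8$, and let $g$ be the indicator of its complement. By Lemma A.2, there is $\varepsilon>0$ such that, for all vertices $x,y$ of infinite trees,
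$$C_r(x,y)\ge\varepsilon\big(\hat C_0(x,y)-g(x)-g(y)\big).$$
By (1) and stationarity,
$$a_{k+r}\ge\varepsilon\big(\mathbb P\otimes\mathbb P(\hat C_k)-\tfrac14\big).$$
Hence $\delta\ge\varepsilon/2>0$. ∎

#### Proof of Proposition 3.3

Put $s=\lfloor k^{1/4}\rfloor$, $t=k-s$ and $\Lambda=\{J_t\ge u+t^{1/4}\}$. Consider any joining with $\log(1+I(\omega;\omega'))\le u+K$, and any coupling of its walks.

For large $k$, Lemma 3.2 applies with $m=\lceil t^{1/5}\rceil$ and threshold $u+t^{1/4}$, and we have $K_1t\le\exp(s^{1/3})$. Theorem 3.1 and Lemma 2.2 therefore give
$$\mathbb E\big[|C_s(\omega_t,\omega_t')-\delta|;\Lambda\big]=o(1),\qquad\Pr(\Lambda)=F_k(u)+o(1).\tag{12}$$

*Item 1.* Couple the walks optimally. Then (12) gives
$$\mathbb EC_k(\omega,\omega')=\mathbb EC_s(\omega_t,\omega_t')\ge\delta F_k(u)-o(1).$$

*Item 2.* Let $w=k^{1/5}$. Let $A$ be the connected component of the root in
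$$\big\{x:\max_{i\le k}p_i(x)>e^{w-u}\big\},$$
with $A=\emptyset$ if the root is not in this set. Let $S$ be the isomorphism class of the rooted labeled tree $A$. It is a function of $B_k(o)$.

Since $\sum_xp_i(x)\deg x=1$, we have $\operatorname{vol}A\le(k+1)e^{u-w}$. The edges meeting $A$ form a rooted tree with at most $\operatorname{vol}A$ edges. This tree determines $S$ once each vertex is decorated by its mark or by the symbol "outside $A$". There are at most $4^j$ rooted trees with $j$ edges, which gives the stated bound on $\log N$.

Let $\omega'$ be a conditionally independent copy of $\omega$ given $S$. Then $I(\omega;\omega')\le\log N$, so (12) applies. Use the mirror coupling on the two copies of $A$. The event
$$\mathcal E=\big\{\max_{i\le k}J_i\ge u-w\big\}$$
contains $\Lambda$. It also contains the event that the first walk is outside $A$ at some time $i\le k$. By item 2 of Lemma A.3 and Lemma 2.2,
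$$\Pr(\mathcal E)\le F_k(u-2w)+(k+1)e^{-w/2}=F_k(u)+o(1).$$
Thus $\Pr(\mathcal E\setminus\Lambda)=o(1)$.

The cost $C_s(\omega_t,\omega'_t)$ is at most the conditional probability of $\mathcal E$, given the trees and the walks up to time $t$. This is trivial if the first walk has been outside $A$, and it follows from Lemma A.1 otherwise. By (1) and (12),
$$\mathbb EC_k\le\mathbb E[C_s(\omega_t,\omega'_t);\Lambda]+\Pr(\mathcal E\setminus\Lambda)=\delta F_k(u)+o(1).\qquad∎$$

### B.3 Proofs from Section 4

#### Proof of Theorem 4.1

Write $\mu=\mu_{G_n}$, $\mu'=\mu_{G_n'}$ and $u=\log\log n$. We write $o_P(1)$ for a term that tends to zero in probability.

**Step 1: truncating the metric.** Let $g_M=(\|\ell\|_\infty-M/2)_+$. Truncating the label metric at $M$ lowers $C_0(x,y)$ by at most $g_M(x)+g_M(y)$. By (1) and stationarity, it lowers every $d^{(k)}_{\mathrm{WL}}$ by at most $\mu(g_M)+\mu'(g_M)$, and it lowers $\delta$ by at most $2\mathbb P(g_M)$.

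By condition 1 of Definition 2, these errors tend to zero in mean as $M\to\infty$, uniformly in $n$ and $k$. After rescaling, we may therefore use the metric of Section 3, so that $0\le C_k\le1$.

**Step 2: an upper bound at infinite depth.** Fix $j$ and $R$. Let $\nu,\nu'$ be the restrictions of $\mu,\mu'$ to the components with more than $R$ vertices. These measures are stationary.

There are finitely many rooted labeled components with at most $R$ vertices. By Definition 2, all but $o_P(1)$ of $\mu-\nu$ and $\mu'-\nu'$ can be matched at zero cost for every depth. Likewise, the measure $\nu\otimes\nu'/\max(\nu(1),\nu'(1))$ matches all but $o_P(1)$ of $\nu$ and $\nu'$. By (1) and stationarity,
$$d_{\mathrm{WL}}(G_n,G_n')\le\frac{\nu\otimes\nu'(C_j)}{\max(\nu(1),\nu'(1))}+o_P(1).$$
By Definition 2, applied in each variable, the fraction converges in probability to
$$\frac{\mathbb P^*\otimes\mathbb P^*(C_j;\,|T|>R,\,|T'|>R)}{\mathbb P^*(|T|>R)}.$$
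In both fractions we read $0/0$ as $0$.

Now let $R\to\infty$ and then $j\to\infty$. If $\theta=0$, the limit is zero and the theorem is proved. If $\theta>0$, which we assume from now on, we obtain
$$d_{\mathrm{WL}}(G_n,G_n')\le\theta\delta+o_P(1).\tag{13}$$

In Steps 3–5, $k=k_n$ is a sequence with $k\to\infty$ and $k\le2u/h$.

**Step 3: removing the finite trees.** Let $\alpha,\alpha'$ be the laws of the $k$-ball under $\mu,\mu'$. Let $W$ be the Wasserstein pseudo-distance on laws of balls for the cost $C_k$. Then $d^{(k)}_{\mathrm{WL}}(G_n,G_n')=W(\alpha,\alpha')$.

Put $\chi(B)=\mathbb P^*(|T|=\infty\mid B_k(o)=B)$, with $\chi(B)=0$ for null balls. Let $\beta$ be the normalization of the measure $\chi\alpha$, or $\alpha$ itself if $\alpha(\chi)=0$. Define $\beta'$ in the same way. We have $\mathbb P^*(\chi f)=\theta\,\mathbb P(f)$ and $\|\chi\alpha-\theta\beta\|_1=|\alpha(\chi)-\theta|$. Hence every $[0,1]$-valued function $f$ of the $k$-ball satisfies
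$$\mathbb E|\beta(f)-\mathbb P(f)|\le\tau_n:=2n^{-a}/\theta .\tag{14}$$

The remainder $(1-\chi)\alpha$ has mass $1-\theta+o_P(1)$. A fixed finite rooted tree $B$ equals its own $k$-ball for large $k$. It then has $\chi(B)=0$ and $\alpha(B)=(1-\theta)\mathbb P_{\mathrm{fin}}(B)+o_P(1)$. These limiting masses sum to $1-\theta$, so
$$\|(1-\chi)\alpha-(1-\chi)\alpha'\|_1=o_P(1).$$
By Kantorovich duality, $W(\alpha,\alpha')$ is the supremum of $(\alpha-\alpha')(g)$ over $[0,1]$-valued functions $g$ that are $1$-Lipschitz for $C_k$. Therefore
$$d^{(k)}_{\mathrm{WL}}(G_n,G_n')=\theta\,W(\beta,\beta')+o_P(1).\tag{15}$$

**Step 4: the lower bound.** Suppose that, for some $\varepsilon>0$ and along a subsequence, the event
$$\mathcal A=\{W(\beta,\beta')\le\delta F_k(u)-\varepsilon\}$$
has probability at least $\varepsilon$. Condition on $\mathcal A$, and draw a pair of balls $(B,B')$ from an optimal coupling of $\beta$ and $\beta'$.

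Let $\sigma$ be the probability measure on balls with $\sigma(x)$ proportional to the unconditional probability that $x\in\operatorname{supp}\beta$. The two supports are independent and have at most $n$ points each. So
$$\Pr(B=x,B'=y\mid\mathcal A)\le\varepsilon^{-1}n^2\sigma(x)\sigma(y).$$
By (I1), under the conditioned law,
$$I(B;B')\le\log(n^2/\varepsilon)\le e^{u+1}$$
for large $n$.

By (14), each marginal of this law is within $\tau_n/\varepsilon$ in total variation of the law of the $k$-ball under $\mathbb P$. Apply maximal couplings to $B$ and to $B'$, and extend the results to whole trees, using independent randomness on the two sides. This produces a joining with information at most $e^{u+1}$, whose balls equal $(B,B')$ with probability $1-o(1)$.

For this joining, $\mathbb EC_k\le\delta F_k(u)-\varepsilon+o(1)$. This contradicts item 1 of Proposition 3.3 and Lemma 2.2. Hence $W(\beta,\beta')\ge\delta F_k(u)-o_P(1)$.

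**Step 5: the upper bound.** Take $S$ from item 2 of Proposition 3.3, and give it one extra value on balls outside its domain. Since $e^u=\log n$ and $k\to\infty$, it has at most $N=n^{o(1)}$ values. We may enlarge $N$ so that $N\to\infty$.

Put $\pi_i=\mathbb P(S=i)$ and $\mathcal I=\{i:\pi_i\ge N^{-2}\}$. By (14), with probability at least $1-2N^4\tau_n=1-o(1)$, all the masses $\beta(S=i)$ and $\beta'(S=i)$ are within $N^{-3}$ of $\pi_i$. On this event, the measure
$$\sum_{i\in\mathcal I}\frac{\beta|_{\{S=i\}}\otimes\beta'|_{\{S=i\}}}{(1+1/N)\,\pi_i}$$
has marginals dominated by $\beta$ and $\beta'$, and has mass $1-O(1/N)$. Completing it to a coupling gives
$$W(\beta,\beta')\le\beta\otimes\beta'(f)+O(1/N),\qquad f(x,y)=\sum_{i\in\mathcal I}\frac{1\{S(x)=S(y)=i\}}{\pi_i}\,C_k(x,y).$$

Since $0\le f\le N^2$, applying (14) in each variable gives
$$\mathbb E|\beta\otimes\beta'(f)-\mathbb P\otimes\mathbb P(f)|\le2N^2\tau_n=o(1).$$
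Finally, $\mathbb P\otimes\mathbb P(f)$ is at most the mean cost of conditionally independent copies given $S$. Hence $W(\beta,\beta')\le\delta F_k(u)+o_P(1)$.

**Step 6: uniformity in the depth.** Write $D_n(k)=d^{(k)}_{\mathrm{WL}}(G_n,G_n')$. We have $-\log P^k(o,X_k)=J_k-\log\deg X_k$, and the law of $\deg X_k$ does not depend on $k$. So Lemma 2.2 gives $\Pi_n(k)=F_k(u)+o(1)$ as $k\to\infty$. Steps 3–5 thus prove
$$D_n(k_n)=\theta\delta\,\Pi_n(k_n)+o_P(1)\tag{16}$$
whenever $k_n\to\infty$ and $k_n\le2u/h$. Two other cases follow from monotonicity and Proposition 2.1.

- If $k_n$ is bounded, then $\Pi_n(k_n)\to0$ and $D_n(k_n)\le D_n(\lfloor u/(2h)\rfloor)=o_P(1)$.
- If $2u/h\le k_n\le\infty$, then $\Pi_n(k_n)\to1$. Moreover, $D_n(k_n)$ lies between $D_n(\lfloor2u/h\rfloor)=\theta\delta+o_P(1)$ and the bound (13).

By passing to subsequences, (16) holds for every deterministic sequence $k_n$. Since all quantities are bounded,
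$$\sup_k\mathbb E|D_n(k)-\theta\delta\,\Pi_n(k)|\to0.$$

The function $\mathbb ED_n$ is non-decreasing and continuous at $\infty$. Given $\varepsilon>0$, cover $\{0,1,\dots,\infty\}$ by at most $1+1/\varepsilon$ closed intervals on each of which it varies by at most $\varepsilon$. At their endpoints, $D_n-\mathbb ED_n=o_P(1)$ simultaneously. Monotonicity of $D_n$ now gives $\sup_k|D_n(k)-\mathbb ED_n(k)|\le\varepsilon+o_P(1)$. This proves the theorem. ∎

#### Proofs of Corollaries 4.2–4.4

Corollary 4.2 follows from Theorem 4.1, Proposition 2.1 and Example 1.

For Corollary 4.3, note that the walk on the $d$-regular tree visits the root finitely often. Away from the root, $|X_k|$ moves by independent steps of mean $v$ and variance $1-q-v^2$. Hence it satisfies the central limit theorem with these parameters. If $\rho_k$ is the law of $|X_k|$, spherical symmetry gives
$$-\log P^k(o,X_k)=|X_k|\log(d-1)-\log\rho_k(|X_k|)+O(1).$$
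Also $\Pr(\rho_k(|X_k|)\le k^{-2})\le(k+1)/k^2$. Thus $h=v\log(d-1)$, and $(-\log P^k(o,X_k)-hk)/(\sigma\sqrt k)$ is asymptotically standard normal. It follows that $\Pi_n(k_n)\to\mathcal N(\lambda h^{3/2}/\sigma)$, and Theorem 4.1 applies.

For Corollary 4.4, cover $\mathcal K$ by finitely many balls of radius $\theta\delta/3$. For each such ball $\mathcal B$, independence gives
$$\Pr(G_n\in\mathcal B)^2\le\Pr\big(d_{\mathrm{WL}}(G_n,G_n')\le2\theta\delta/3\big)\to0.\qquad∎$$

### B.4 Proofs from Section 5

#### Proof of Proposition 5.1

For a nonexpansive network, integrating against optimal couplings shows by induction that $\|\ell_i(x)-\ell_i(y)\|_\infty\le C_i(x,y)$. The same argument at the readout proves necessity.

For sufficiency, we construct layers for which equality holds for all vertices $x,y$ of $H_1\sqcup\dots\sqcup H_N$. Equality holds at $i=0$. Suppose that it holds at $i$. For each pair $(x,y)$, the Wasserstein distance between the laws of $\ell_i$ under $P(x,\cdot)$ and $P(y,\cdot)$ is then $C_{i+1}(x,y)$. Choose a $1$-Lipschitz Kantorovich potential that attains it. Taking these finitely many potentials as the coordinates of $\varphi_{i+1}$ gives equality at $i+1$.

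Constructing $\varphi_{k+1}$ in the same way gives readout vectors $z_1,\dots,z_N$ with $\|z_i-z_j\|_\infty=d^{(k)}_{\mathrm{WL}}(H_i,H_j)$. The function
$$\psi(z)=\min_j\big(y_j+\|z-z_j\|_\infty\big)$$
is $1$-Lipschitz and satisfies $\psi(z_i)=y_i$ for every $i$. ∎
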